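\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{exam}{Example}
\newtheorem{theo}{Theorem}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\Ord}{\mathit{Ord}}
\newcommand{\pf}{\par\smallskip\noindent\textit{Proof: }}
\newcommand{\epf}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Cyclic and Inductive Calculi are Equivalent\\
Given Ordered Stages, but Not in General}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Voicu and Li claimed that every sequent with a cyclic proof in CLKID$^\omega$ has an inductive proof in LKID. The claim is false, as Berardi and Tatsuta showed, so it cannot be proved at full strength. We give a short refutation that also meets Voicu and Li's own definitions. We then give a short proof of a corrected statement. With equality and the global trace condition, the two calculi are equivalent once we add stage predicates and axioms that order the natural numbers. This contains the known equivalence under arithmetic. The proof uses no Ramsey theorem, automata, coding of sequences or unfolding of proofs.
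\end{abstract}

\section{Introduction}

A cyclic proof replaces an induction hypothesis by a return to an earlier sequent. Brotherston and Simpson \cite{BS} showed that their cyclic calculus CLKID$^\omega$ proves every theorem of the inductive calculus LKID, and asked for the converse in their Conjecture~7.7. That converse is the main theorem of Voicu and Li \cite{VL}.

\emph{We do not prove that theorem as stated, because it is false} \cite{BTneg}. We give simple proofs of the two results that take its place.

Theorem~\ref{neg} is a counterexample with one inductive predicate and a cyclic proof containing two case-splits. Its countermodel is the integers with successor. The cyclic proof satisfies both the condition of \cite{BS} and the different condition of \cite{VL}.

Theorem~\ref{pos} is the equivalence for the calculi of \cite{BS}, under two additions. We assume axioms for the order of the natural numbers, and we include predicates that record the stage at which an inductive atom is derived. The stage predicates are unnecessary when the natural numbers are the only inductive predicate. The combinatorial work is done by one short lemma, which repeatedly passes to a set of minimal elements.

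Section~II compares these proofs with earlier ones, and Section~III fixes the calculi. Section~IV proves the two theorems. Section~V lists remaining questions.

\section{Related Work}

Berardi and Tatsuta \cite{BTneg} refuted the conjecture with their 2-Hydra statement. We borrow two ideas from them: to use a Henkin countermodel, and to let two atoms descend together, one of them replacing the other when it runs out. Their model needs a quantifier elimination theorem for families of partial bijections. Ours needs only that definable sets of integers are finite or cofinite. Their example has the additional merit of using no inductive predicate except the natural numbers.

Positive results have been obtained in two ways. The first formalizes a soundness argument in arithmetic. Simpson \cite{Sim} did this for Peano arithmetic by way of second-order arithmetic, and Das \cite{Das} refined the result. Berardi and Tatsuta treated arbitrary inductive definitions with stage predicates, using an arithmetized Ramsey theorem \cite{BTpos}, and later Erd\H{o}s trees and Kleene--Brouwer orders \cite{BTint}.

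The second way, due to Sprenger and Dam \cite{SD}, unfolds a proof until induction hypotheses can be read off. Leigh and Wehr \cite{LW} applied it to arithmetic. Grotenhuis and Otten \cite{GO} extended it to abstract cyclic systems, and already need only transitive well-founded relations in place of arithmetic. Their translation passes through annotated reset proofs and a special unfolded form. It is constructive and follows the structure of the given proof, whereas our argument is classical and semantic.

We follow the outline of \cite{BTpos,BTint}. From there we take the stage predicates and the finite family of relations attached to paths, which also underlies size-change termination \cite{LJB}. The hard step in that outline is to derive, from first-order induction, that a transitive union of finitely many well-founded relations is well-founded. The principle itself is due to Geser \cite{Ges} and to Podelski and Rybalchenko \cite{PR}, and a proof for two relations without Ramsey's theorem is known \cite{DK}. Our simplification is the observation that it has a proof of a few lines which mentions only definable sets (Lemma~\ref{union}). Nothing then has to be arithmetized.

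\section{Preliminaries}

\subsection{First-order logic with inductive definitions}

We use first-order logic with equality. Some predicate symbols are \emph{inductive} and the others are \emph{ordinary}. The inductive ones, finitely many, are governed by a finite set $\Phi$ of productions
\begin{equation}\label{prod}
\frac{Q_1(\ov u_1)\ \cdots\ Q_k(\ov u_k)\quad P_1(\ov t_1)\ \cdots\ P_m(\ov t_m)}{P(\ov t)},
\end{equation}
where the $Q_l$ are ordinary and $P$ and the $P_l$ are inductive.

\begin{exam}\label{exW}
Let $f$ be a unary function symbol, and let $B,C$ be ordinary unary predicates. Define $W$ by
\[
\frac{Bx}{Wx}\qquad
\frac{Cx\quad Wf^2x}{Wx}\qquad
\frac{Wfx\quad Wf^2x}{Wx}.
\]
We write $H$ for the sentence $\forall y\,\neg(By\wedge(Bfy\vee Cfy))$.
\end{exam}

Let $M$ be a structure. \emph{Definable} means first-order definable in $M$ with parameters. A subset of a finite disjoint union of powers of $M$ is definable if each of its components is. Such sets are closed under Boolean operations, products and projections.

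A \emph{fact} is a true inductive atom $P(\ov a)$, with $\ov a$ in $M$. An \emph{instance} of a production gives values to its variables so that the ordinary premises are true. An instance \emph{supports} its conclusion if its inductive premises are facts. A set of inductive atoms is \emph{closed} if it contains the conclusion of every instance whose inductive premises it contains.

\begin{defi}[Henkin model]
$M$ is a \emph{Henkin model} of $\Phi$ if its set of facts is closed and has no proper subset that is definable and closed.
\end{defi}

The definition in \cite{BS} allows any Henkin class in place of the definable sets. It gives the same structures, since the definable sets form the smallest Henkin class.

\subsection{A proof system for induction (LKID)}

Sequents are pairs of finite sets of formulas. LKID has the classical sequent rules, including cut, weakening, substitution and the equality rules. It also has a right rule for each production and an induction rule for each inductive predicate. We need only two results of \cite{BS}, valid for every $\Phi$.
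\begin{itemize}
\item[(H)] A sequent is provable in LKID if and only if it is true in every Henkin model under every valuation.
\item[(T)] Every sequent provable in LKID is provable in CLKID$^\omega$.
\end{itemize}
Statement (H) is the completeness theorem for the first-order closure and induction axioms, and does not concern cyclic proofs. Statement (T) is used only for the easy direction of the equivalence.

\subsection{A cyclic proof system CLKID$^\omega$}

Here induction is replaced by the \emph{case-split} rule. Its conclusion is $\Gamma,P(\ov u)\vdash\Delta$. For each production (\ref{prod}) of $P$, renamed to have fresh variables, it has the premise
\[
\Gamma,\ \ov u=\ov t,\ Q_1(\ov u_1),\ldots,Q_k(\ov u_k),\
P_1(\ov t_1),\ldots,P_m(\ov t_m)\vdash\Delta.
\]
A \emph{pre-proof} is a finite rooted graph of sequents. Each node is the conclusion of a rule and has one edge to each premise.

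A \emph{trace} along a path selects an inductive atom in each antecedent. If it passes from $A$ in a conclusion to $A'$ in a premise, then:
\begin{itemize}
\item at a substitution $\theta$, we have $A=A'[\theta]$;
\item at the left equality rule, $A'$ is $A$ rewritten by that rule;
\item at a case-split, either $A'=A$, or $A$ is the principal atom and $A'$ is one of the $P_l(\ov t_l)$, in which case the trace \emph{progresses};
\item at any other rule, $A'=A$.
\end{itemize}

\begin{defi}[Cyclic proof]
A pre-proof is a \emph{cyclic proof} if it satisfies the \emph{global trace condition}: every infinite path has a tail with a trace that progresses infinitely often.
\end{defi}

The calculi of \cite{VL} differ in two respects. First, they omit equality, and their case-split substitutes $\ov t$ for $\ov u$ directly. This abbreviates the rule above followed by equality steps.

Second, they use a different condition. Inductive atoms carry inherited tags. A leaf may close on an identical ancestor, tags included, whenever a case-split lies between the two. The proof is called \emph{canonical} if these ancestors are conclusions of case-splits. Read literally, this condition is unsound. One may split any inductive atom $A$ in $A\vdash$ while keeping $A$ as a side formula, and then weaken every premise back to $A\vdash$. We therefore use the global trace condition for the positive result. The next example satisfies both conditions.

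\begin{figure*}[t]
\[
\dfrac{
H,Bx\vdash Bx,Cx\qquad
H,Cx,Wf^2x\vdash Bx,Cx\qquad
\dfrac{(\ddagger)\ \ H,Wx,Wfx\vdash}{H,Wfx,Wf^2x\vdash Bx,Cx}\,(*)
}{(\dagger)\ \ H,Wx\vdash Bx,Cx}\,(\text{split }Wx)
\]
\medskip
\[
\dfrac{
\dfrac{\dfrac{(\dagger)\ \ H,Wx\vdash Bx,Cx}{H,Wfx\vdash Bfx,Cfx}\,(*)}
{H,Bx,Wfx\vdash}\,(H)\qquad
\dfrac{(\ddagger)\ \ H,Wx,Wfx\vdash}{H,Cx,Wfx,Wf^2x\vdash}\,(*)\qquad
\dfrac{(\ddagger)\ \ H,Wx,Wfx\vdash}{H,Wfx,Wf^2x\vdash}\,(*)
}{(\ddagger)\ \ H,Wx,Wfx\vdash}\,(\text{split }Wx)
\]
\caption{A cyclic proof of $(\dagger)$. The second tree is placed on the leaf $(\ddagger)$ of the first. Each $(*)$ is the substitution $[fx/x]$, with weakening where needed. Step $(H)$ instantiates $H$ at $x$ and applies propositional rules and weakening.}
\label{fig}
\end{figure*}

\begin{exam}\label{excyc}
Figure~\ref{fig} gives a pre-proof of
\[
(\dagger)\qquad H,Wx\vdash Bx,Cx,
\]
with case-splits written in substitution form. Its unmarked leaves are axioms. An infinite path is a sequence of segments between the nodes $(\dagger)$ and $(\ddagger)$. These segments carry the following traces, where $\Rightarrow$ marks progress and $\rightsquigarrow$ is an ordinary trace:
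\[
\begin{array}{ll}
(\dagger)\text{ to }(\ddagger): & Wx\Rightarrow Wx,\quad Wx\Rightarrow Wfx;\\
(\ddagger)\text{ to }(\dagger): & Wfx\rightsquigarrow Wx;\\
(\ddagger)\text{ to }(\ddagger): & Wfx\rightsquigarrow Wx,\quad Wx\Rightarrow Wfx.
\end{array}
\]
Every $W$-atom at the end of a segment is reached by a listed trace. By K\"onig's lemma, every infinite path therefore has an infinite trace made of listed ones. Each $\rightsquigarrow$ starts at $Wfx$, and only $\Rightarrow$ ends there. So this trace progresses at least once in any two consecutive segments, and the global trace condition holds.

The figure is also a canonical proof in the sense of \cite{VL}. It uses no equality, and every $W$-atom inherits the tag of the one in the endsequent. Each of the three cyclic leaves repeats an ancestor at which a case-split is made.
\end{exam}

\section{Equivalence of LKID and CLKID$^\omega$}

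\subsection{Failure in general}

\begin{lemma}\label{model}
Let $M$ have domain $\mathbb Z$, with $f(x)=x+1$, $B=\{0\}$, $C=\mathbb Z\setminus\{1\}$ and $W=\mathbb Z$. Then $M$ is a Henkin model of the productions in Example~\ref{exW}.
\end{lemma}
\pf
We first recall why a definable $X\subseteq\mathbb Z$ is finite or cofinite. Otherwise, by compactness, some elementary extension has elements $a,b\notin\mathbb Z$ such that $a$ satisfies the formula defining $X$ and $b$ does not. Outside $\mathbb Z$, the extension is a disjoint union of copies of $(\mathbb Z,+1)$, on which $B,C,W$ are constant. Shifting one copy, or exchanging two, gives an automorphism that fixes $\mathbb Z$ pointwise and sends $a$ to $b$. This is a contradiction.

Clearly $W=\mathbb Z$ is closed. Let $X\subseteq\mathbb Z$ be definable and closed. The first production gives $0\in X$, and the second gives $-2,-4,\ldots\in X$. Hence $X$ is cofinite. If $x$ were the largest integer outside $X$, the third production would put $x$ in $X$. So $X=\mathbb Z$.
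\epf

\begin{theo}\label{neg}
Over the productions of Example~\ref{exW}, the sequent $H,Wx\vdash Bx,Cx$ has a cyclic proof that is also canonical in the sense of \cite{VL}. It has no LKID proof, with or without equality. Thus Theorem~1 of \cite{VL} is false.
\end{theo}
\pf
Example~\ref{excyc} gives the cyclic proof. In the model of Lemma~\ref{model}, $H$ and $W1$ are true, while $B1$ and $C1$ are false. Apply (H).
\epf

The translation in \cite{VL} breaks down at the second premise of $(\ddagger)$. It supplies an induction hypothesis for the new atom $Wf^2x$, but the next case-split is on the side formula $Wfx$, which has none.

\subsection{Equivalence given ordered stages}

Let $R$ be a definable relation on a definable set $S$. An element $a$ of $X\subseteq S$ is \emph{$R$-terminal in $X$} if there is no $b\in X$ with $aRb$. We call $R$ \emph{definably well-founded} if every nonempty definable $X\subseteq S$ has an $R$-terminal element.

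\begin{lemma}\label{union}
If $R_1,\ldots,R_k$ are definably well-founded relations on $S$ and their union $R$ is transitive, then $R$ is definably well-founded.
\end{lemma}
\pf
Let $X_0\subseteq S$ be nonempty and definable. For $1\le i\le k$, let $X_i$ be the definable set of $R_i$-terminal elements of $X_{i-1}$. Write $aR^=b$ for ``$a=b$ or $aRb$''. We claim:
\[
\text{for each }a\in X_{i-1}\text{ there is }b\in X_i\text{ with }aR^=b.
\]
Indeed, take $b$ to be $R_i$-terminal in the nonempty definable set $Y=\{c\in X_{i-1}:aR^=c\}$. Any $c\in X_{i-1}$ with $bR_ic$ would lie in $Y$ by transitivity. So there is none, and $b\in X_i$.

Applying the claim $k$ times, each $b\in X_0$ has some $c\in X_k$ with $bR^=c$. In particular there is an $a\in X_k$. Suppose $aRb$ for some $b\in X_0$. Then $aRc$ for some $c\in X_k$, so $aR_ic$ for some $i$. This is impossible, since $a\in X_i$ and $c\in X_{i-1}$. Hence $a$ is $R$-terminal in $X_0$.
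\epf

\begin{defi}[Ranking]
A \emph{ranking} of a Henkin model is a transitive, definably well-founded relation $\succ$ on its facts, such that every fact $\alpha$ is supported by an instance whose inductive premises $\beta$ all satisfy $\alpha\succ\beta$. We write $\succeq$ for ``$\succ$ or equal''.
\end{defi}

\begin{lemma}\label{sound}
If a Henkin model has a ranking, then every sequent with a cyclic proof is true in it.
\end{lemma}
\pf
Fix a cyclic proof. A \emph{state at $v$} is a pair $a=(v,\rho)$, where $v$ is a node and $\rho$ is a valuation of the finitely many variables of the proof that falsifies the sequent at $v$. The set $S$ of all states is definable, and we must show that it is empty. Each inductive atom $A$ in the antecedent at $v$ denotes a fact $A[a]$ under $\rho$.

Let $\pi$ be a path of positive finite length from $v$ to $w$. For states $a$ at $v$ and $b$ at $w$, put $aR_\pi b$ if every trace along $\pi$, say from $A$ to $A'$, satisfies
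\[
A[a]\succeq A'[b],\quad\text{and}\quad
A[a]\succ A'[b]\ \text{ if it progresses.}
\]
The relation $R_\pi$ depends only on $v$, $w$, and which pairs of atoms are joined by traces and by progressing traces. Hence it is definable, and there are only finitely many distinct relations $R_\pi$. Let $R$ be their union.

\smallskip
\emph{$R$ is transitive.} A trace along a concatenation $\pi\pi'$ splits into traces along $\pi$ and $\pi'$. Since $\succ$ is transitive, $aR_\pi b$ and $bR_{\pi'}c$ imply $aR_{\pi\pi'}c$.

\smallskip
\emph{Each $R_\pi$ is definably well-founded.} Suppose that every element of a nonempty definable $X\subseteq S$ has an $R_\pi$-successor in $X$. Then all elements of $X$ are at $v$, and $v=w$. A tail of the path $\pi\pi\pi\cdots$ has an infinitely progressing trace. This trace selects the same atom $A$ at the start of infinitely many copies of $\pi$. So, for some $m\ge1$, there is a progressing trace from $A$ to $A$ along $\pi^m$. From any $a\in X$, taking $m$ successors gives $b\in X$ with $aR_{\pi^m}b$, and hence $A[a]\succ A[b]$. The nonempty definable set $\{A[a]:a\in X\}$ thus has no $\succ$-terminal element, a contradiction.

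\smallskip
\emph{Every state $(v,\rho)$ has an $R$-successor.} We find one along a single edge.
\begin{itemize}
\item At a case-split, use the ranking to choose an instance supporting the principal fact. Give the fresh variables their values in this instance. The corresponding premise is then false. The old atoms keep their values, and the atoms $P_l(\ov t_l)$ denote facts below the principal one.
\item At a substitution $\theta$, give each free variable $x$ of the premise the value of $x[\theta]$ under $\rho$. The premise is false, and traced atoms denote the same facts.
\item Every other rule is sound in the model. In particular $v$ is not an axiom, and some premise is false under $\rho$, changed at most at an eigenvariable. Traced atoms again denote the same facts. At the left equality rule, this is because the equation is true under $\rho$.
\end{itemize}

By Lemma~\ref{union}, $R$ is definably well-founded. Since $S$ has no $R$-terminal element, it is empty.
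\epf

It remains to supply rankings. Assume from now on that the language has $0$, $s$, an ordinary binary predicate $<$, and an inductive predicate $N$ whose productions in $\Phi$ are exactly
\[
\frac{}{N0}\qquad\frac{Nx}{Nsx}.
\]
These can be added to any system that lacks them. Let $\Ord$ be the sentence saying that $<$ is a strict linear order on $N$ and that, for all $x,y$ in $N$,
\[
\neg\,x<0,\qquad x<sy\leftrightarrow(x<y\vee x=y).
\]

For each inductive predicate $P$ of $\Phi$, including $N$, introduce a \emph{stage predicate} $P^*$ with one more argument. Let $\Phi^*$ consist of $\Phi$ together with the production
\[
\frac{\bigl(Q_l(\ov u_l)\bigr)_{l\le k}\quad
\bigl(P_l^*(\ov t_l,z_l),\ z_l<z\bigr)_{l\le m}\quad Nz}
{P^*(\ov t,z)}
\]
for each production (\ref{prod}) of $\Phi$, where $z$ and the $z_l$ are new variables.

\begin{lemma}\label{rank}
Every Henkin model of $\Phi^*$ that satisfies $\Ord$ has a ranking. If $N$ is the only inductive predicate of $\Phi$, the same holds for Henkin models of $\Phi$, even when $x<y$ stands for an arbitrary formula in $x,y$.
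\end{lemma}
\pf
We use three times that a definable closed set of facts contains all facts.

\smallskip
(i) \emph{Every fact is supported by an instance.} The facts that are so supported form a definable closed set. In particular, $P^*(\ov a,n)$ implies $Nn$.

\smallskip
(ii) \emph{Every nonempty definable $X\subseteq N$ has a least element.} Suppose $X$ has none, and let $Y$ be the set of $y\in N$ with no element of $X$ below $y$. Then $0\in Y$. If $y\in Y$, then $y\notin X$, so $sy\in Y$. Deleting the facts $Ny$ with $y\notin Y$ therefore leaves a closed set, and so $Y=N$. But $x\in X$ implies $sx\notin Y$, a contradiction.

\smallskip
If $N$ is the only inductive predicate, put $Na\succ Nb$ when $b<a$. This is a ranking by (i), (ii) and $b<sb$, which proves the second assertion. We continue with $\Phi^*$.

\smallskip
(iii) \emph{$P(\ov a)$ holds if and only if $P^*(\ov a,n)$ holds for some $n$.} Consider the facts $P(\ov a)$ for which some $P^*(\ov a,n)$ holds, together with the facts $P^*(\ov a,n)$ for which $P(\ov a)$ holds. This set is definable, and it suffices to see that it is closed. For an instance of a production of $\Phi$, choose witnesses $n_1,\ldots,n_m$ for the inductive premises. Then $n=s(\max_l n_l)$, or $n=0$ if $m=0$, is a witness for the conclusion. For an instance of a starred production, erase the stars and the stage arguments and apply the original production.

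\smallskip
Let the \emph{stage} of a starred fact $P^*(\ov a,n)$ be $n$. Let the stage of an unstarred fact $P(\ov a)$ be the least $n$ with $P^*(\ov a,n)$, which exists by (ii) and (iii). Put $\alpha\succ\beta$ if $\alpha$ is starred and $\beta$ is not, or if they are of the same kind and $\alpha$ has the greater stage. This relation is definable and transitive, and it is definably well-founded by (ii).

By (i), a starred fact is supported by an instance. Each inductive premise of that instance is either unstarred, or starred with a smaller stage, as required. For an unstarred fact $P(\ov a)$ of stage $n$, take an instance supporting $P^*(\ov a,n)$ and erase its stars and stage data. By (iii), the result supports $P(\ov a)$, and its inductive premises have stages below $n$.
\epf

\begin{theo}\label{pos}
Let $\Phi$ be any finite set of productions in which $N$ has exactly the two productions above.
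\begin{itemize}
\item[(a)] Over $\Phi^*$, a sequent $\Ord,\Gamma\vdash\Delta$ is provable in CLKID$^\omega$ if and only if it is provable in LKID. In particular, if $\Gamma\vdash\Delta$ has a cyclic proof over $\Phi$, then $\Ord,\Gamma\vdash\Delta$ has an LKID proof over $\Phi^*$.
\item[(b)] If $N$ is the only inductive predicate of $\Phi$, the same equivalence holds over $\Phi$ itself, and $x<y$ may be any formula in $x,y$.
\end{itemize}
\end{theo}
\pf
Suppose that $\Ord,\Gamma\vdash\Delta$ has a cyclic proof. It is trivially true in a Henkin model that falsifies $\Ord$. It is true in every other Henkin model by Lemmas~\ref{rank} and~\ref{sound}. By (H), it has an LKID proof. The converse is (T). For the second sentence of (a), note that a cyclic proof over $\Phi$ is also one over $\Phi^*$, and weaken its endsequent by $\Ord$.
\epf

In LKID, the axioms of Peano arithmetic on $N$, with the usual definition of $<$, imply $\Ord$. Placing these axioms in $\Gamma$ and cutting on $\Ord$ gives the equivalence under arithmetic of \cite{BTpos}.

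\section{Further Work}

Theorem~\ref{neg} shows that the additions made in Theorem~\ref{pos} cannot both be omitted. We do not know whether $\Ord$ can be dropped if LKID is allowed arbitrary auxiliary productions. Cohen and Rowe \cite{CR} raise a similar question for transitive closure logic.

Our proof makes no attempt to keep induction formulas small. The definition of the sets $X_i$ in Lemma~\ref{union} nests quantifiers once for each path relation. It would be interesting to obtain the sharper bounds of \cite{Das,LW} by an equally short argument.

\end{document}
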